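# Greedy k-Means++ Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $k$-means++ initialization picks its centers one at a time, yet $k$-means‖ and its successors reduce its $k$ passes over the data to a logarithmic number. The version that scikit-learn runs by default is slightly different: for each center it draws $\ell$ candidates and keeps the best. We prove that this change rules out such a speedup, already for $\ell=2$. A streaming algorithm with $\mathrm{poly}(k,d,\log n)$ memory that reproduces the output distribution of this greedy version, to within total variation distance $1/4$, needs $\Omega(k/\log^7k)$ passes in the worst case. The bound is unconditional and holds for binary data of polylogarithmic dimension. It also applies to the rounds of distributed algorithms whose machines exchange messages of that size with a driver.

More generally, with memory $n^\sigma\ge k$ the optimal number of passes is $k^{1-\Theta(\sigma)}$, up to polylogarithmic factors, provided that $\ell\ge2$, the dimension and the coordinate length are polylogarithmic. The upper bound comes from a new exact algorithm in the style of $k$-means‖. Finally, unless $\mathrm P\subseteq\mathrm{RNC}$, polynomially many processors cannot reproduce the distribution in polylogarithmic time.

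## 1. INTRODUCTION

The quality of a $k$-means clustering depends heavily on its initial centers. The standard way to choose them is $k$-means++ [2], which repeatedly samples a point with probability proportional to its squared distance from the current centers. Implemented directly, it scans the data once per center.

Bahmani, Moseley, Vattani, Kumar, and Vassilvitskii [6] identified this sequential behavior as the obstacle to using $k$-means++ on large datasets. Their algorithm $k$-means‖ samples many points per round and obtains a comparable guarantee in logarithmically many rounds. Makarychev, Reddy, and Shan [18] later obtained the *exact* distribution of $k$-means++ in a similar number of rounds. Measured in passes, then, the textbook algorithm only appears to be sequential.

Bahmani et al. ended by asking whether modified versions of $k$-means can be parallelized as well. A particularly important modification concerns the initialization itself. *Greedy $k$-means++* draws $\ell$ candidates in each step and keeps the one that lowers the cost the most. It was suggested in [2], and with $\ell=2+\lfloor\ln k\rfloor$ it is the default in scikit-learn [20, 14]. Its candidates are random and can be sampled in advance, so one might expect the ideas behind $k$-means‖ to carry over. We show that neither these ideas nor any others can reproduce it in few passes with small memory.

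### 1.1 Our contributions

We consider streaming algorithms, and distributed algorithms that, like $k$-means‖, proceed in rounds of communication with a driver. Let $s=n^\sigma\ge k$ bound the memory or the message length. For every $2\le\ell\le k$ we prove the following.

- Sampling the output of greedy $k$-means++ to within total variation distance $1/4$ takes $k^{1-O(\sigma)}/\mathrm{polylog}\,n$ rounds in the worst case. When $s=\mathrm{poly}(k,d,\log n)$, the direct implementation is optimal up to a factor polylogarithmic in $k$.
- The output can be sampled exactly in an expected $\ell\,k^{1-\sigma/8}\,\mathrm{polylog}\,n$ rounds with $s\,\mathrm{polylog}\,n$ bits, if the dimension and coordinate length are polylogarithmic. For polylogarithmic $\ell$, the exponent is therefore $1-\Theta(\sigma)$.
- Even with memory $n/\mathrm{poly}(k)$, the task needs $\Omega(k^{1/4}/\log n)$ rounds in dimension $\mathrm{poly}(k)$. It is also P-hard.

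These results concern reproducing the algorithm. They do not say that a clustering of comparable cost is hard to find, and indeed it is not. Our hard instances rely on candidates whose costs are close, and we assume that costs are compared exactly. The paper is theoretical and reports no experiments.

## 2. RELATED WORK

The analysis of $k$-means‖ was sharpened by Bachem, Lucic, and Krause [5], Rozhoň [21], and Makarychev et al. [18]. The last of these is the closest earlier work: its exponential race algorithm simulates the case $\ell=1$ exactly, in an expected $O(1+\log(\mathrm{OPT}_1/\mathrm{OPT}_k))$ rounds of $O(k)$ samples. Rejection sampling has been used to accelerate $k$-means++ by Cohen-Addad et al. [10], and in blocks for a related matrix algorithm by Epperly, Tropp, and Webber [13]. Our algorithm generates its candidates in the same way. If only a good clustering is wanted, one pass [11] or a constant number of massively parallel rounds [12] suffices.

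Work on greedy $k$-means++ has concentrated on its approximation ratio. Bhattacharya et al. [7] proved a lower bound of $\Omega(\ell\log k)$. Grunau et al. [14] proved an upper bound of $O(\ell^3\log^3k)$ and nearly matched it. We know of no earlier bound on its pass complexity or parallel complexity beyond the direct implementation.

Several deterministic greedy algorithms are known to be hard to reproduce. Greedy set cover is P-complete [9], and the lexicographically first maximal independent set needs polynomially many passes in near-linear space [3]. Randomness can remove such hardness: in a random order, the greedy independent set has polylogarithmic depth [8]. The difficulty in our setting is that the algorithm sees only two random options per step, and must take one even when both are bad.

We reduce from pointer chasing [19, 23]. Hiding a long descending path in a landscape goes back to Aldous [1]. Babichenko, Dobzinski, and Nisan [4] split such a landscape additively between two players, and Rubinstein [22] used error-correcting codes to keep paths apart. Our point sets use the superimposed codes of Kautz and Singleton [15]. The union bound in Lemma 12 is in the spirit of sample compression [17].

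## 3. THE LOWER BOUNDS

We first fix the notation and the model (Section 3.1), then describe the idea of the construction (Section 3.2) and state the lower bounds (Section 3.3). The proofs are in Section 5.

### 3.1 Notation and background

Let $X$ be a multiset of $n$ points in $\mathbb Z^d$. For a set $\mathcal C$ of centers, write
$$D(x,\mathcal C)=\min_{c\in\mathcal C}\|x-c\|,\qquad \phi(\mathcal C)=\sum_{x\in X}D^2(x,\mathcal C).$$
The *$D^2$ distribution* of $\mathcal C$ gives $x\in X$ probability $D^2(x,\mathcal C)/\phi(\mathcal C)$. Logarithms are binary unless a base is shown.

---
**Algorithm 1** Greedy $k$-means++$(k,\ell)$.

1. $\mathcal C\leftarrow$ one uniformly random point of $X$.
2. While $|\mathcal C|<k$ and $\phi(\mathcal C)>0$:
   - Draw $\ell$ independent candidates from the $D^2$ distribution of $\mathcal C$.
   - Add the candidate $c$ minimizing $\phi(\mathcal C\cup\{c\})$, with ties going to the earliest.
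---

For $r\ge1$, an *$(r,s)$-algorithm* is a randomized algorithm of either of two kinds.

- A streaming algorithm that makes $r$ passes over $X$, given in an arbitrary fixed order, with $s$ bits of memory, and then produces its output.
- A distributed algorithm in which $X$ is split arbitrarily among two or more machines. In each of $r$ rounds a driver sends $s$ bits to each machine and receives $s$ bits from each. The driver produces the output.

Local computation is unrestricted, and we call a pass a round. The second kind is the communication pattern of $k$-means‖. It does not include algorithms that shuffle the whole dataset between machines.

An algorithm *reproduces* Algorithm 1 if, on every input, its output is within total variation distance $1/4$ of the set of centers returned by Algorithm 1.

### 3.2 Intuition behind the lower bounds

We use the centers as the memory of a computer. Certain data points carry an instruction to increment or decrement one of $R$ registers, so the chosen centers determine a position in $\mathbb Z^R$. Most points carry no instruction. Further points, which are almost never sampled, shape the clustering cost into a landscape of our choice over these positions. Greedy $k$-means++ then performs a noisy local search on the landscape. The noise comes from steps in which every candidate carries an instruction, so that an uphill move may be unavoidable.

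Centers are never removed, but increments and decrements cancel, so the registers can be reused. This matters because the wait for a particular instruction grows with $R$. With few registers, the search travels a distance of nearly $k$. We lay out a valley of that length whose route is determined by pointer chasing, and use a code to prevent the noise from moving the search into a wrong valley.

### 3.3 Our lower bounds

**THEOREM 1.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $2\le\ell\le k\le s\le n$ be integers and let $\sigma=\log s/\log n$. For some $d=O(\log^2n)$, every $(r,s)$-algorithm that reproduces greedy $k$-means++$(k,\ell)$ on $n$-point multisets in $\{0,1\}^d$ has*
$$r\ \ge\ c_1\,\frac{k^{1-c_2\sigma}}{(\log_kn)^7}.$$

**COROLLARY 2.** *Let $2\le\ell\le k$, and suppose that an algorithm with $s=(kd\log n)^{O(1)}$ reproduces greedy $k$-means++. It needs $\Omega(k/\log^7k)$ rounds on some inputs with $n=k^{\lceil\log k\rceil}$. For each fixed $\varepsilon>0$, it needs $\Omega(k^{1-\varepsilon})$ rounds on some inputs with $n=k^{O(1)}$.*

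PROOF. In both cases we may take $s=k^A$ for a constant $A$ once $k$ is large, so $\sigma=A/\log_kn$. In the first case $k^{c_2\sigma}=O(1)$. In the second, take $\log_kn$ to be a sufficiently large constant. □

A simpler construction covers nearly linear memory and general parallel machines.

**THEOREM 3.** *Let $\ell=\ell(k)$ satisfy $2\le\ell\le k$.*

*(a) If a randomized parallel algorithm with polynomially many processors and polylogarithmic time reproduces greedy $k$-means++ on all binary datasets, then $\mathrm P\subseteq\mathrm{RNC}$.*

*(b) Let $1\le s\le n/k^{17}$. For some $d=O(k^2\log^2k)$, every $(r,s)$-algorithm that reproduces greedy $k$-means++ on $n$-point multisets in $\{0,1\}^d$ has $r=\Omega(k^{1/4}/\log n)$.*

## 4. THE ALGORITHM

We now show that the factor $k^{-O(\sigma)}$ in Theorem 1 is necessary.

### 4.1 Intuition behind the algorithm

We sample a block of proposals $z_1,\dots,z_m$ in advance. To compare them without returning to the data, we need the cost of adding various subsets of the block to the current centers $\mathcal C$. For nonempty $T\subseteq[m]$ define
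$$M(T)=\sum_{x\in X}\ \min_{t\in T}\ \bigl(D^2(x,\mathcal C)-\|x-z_t\|^2\bigr)_+ .$$
The inclusion–exclusion formula for a maximum gives
$$\phi\bigl(\mathcal C\cup\{z_t:t\in S\}\bigr)=\phi(\mathcal C)+\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|}M(T). \tag{4.1}$$
A *table* stores $\phi(\mathcal C)$ and the at most $m^q$ values $M(T)$ with $|T|\le q$.

Let $S$ index the centers added since the table was built. We say there is a *burst* if $M(T)>0$ for some $q$-element set $T\subseteq S$. Bursts can be detected from the table. Since $M$ is nonnegative and nonincreasing in $T$, in the absence of a burst every subset of $S\cup\{t\}$ with more than $q$ elements has $M=0$. The table then gives the exact cost of adding any further proposal $z_t$.

A burst means that some ball, empty of centers until recently, has received $q$ of them from a single block. We will show that this happens rarely, whatever rule selects the centers among the proposals.

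### 4.2 Our algorithm: greedy‖

---
**Algorithm 2** greedy‖$(k,\ell,m,q)$.

1. $\mathcal C\leftarrow$ one uniformly random point of $X$.
2. *(New phase.)* If $|\mathcal C|=k$ or $\phi(\mathcal C)=0$, stop. Otherwise set $\mathcal C_0\leftarrow\mathcal C$.
3. *(New block.)* Draw $z_1,\dots,z_m$ independently from the $D^2$ distribution of $\mathcal C_0$. Build a table for $\mathcal C$ and this block.
4. For $t=1,\dots,m$:
   - With probability $D^2(z_t,\mathcal C)/D^2(z_t,\mathcal C_0)$, declare $z_t$ a candidate and compute $\phi(\mathcal C\cup\{z_t\})$ from the table.
   - If $\ell$ candidates have been declared since the last center was added, add the best of them to $\mathcal C$, with ties going to the earliest. Then:
     - if $|\mathcal C|=k$ or $\phi(\mathcal C)\le\phi(\mathcal C_0)/2$, go to Step 2;
     - otherwise, if the new center came from an earlier block or there is a burst, rebuild the table for the current $\mathcal C$.
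5. Go to Step 3.
---

**THEOREM 4.** *Let $2\le\ell\le k\le s\le n$ and $\sigma=\log s/\log n$. Suppose the coordinates are integers of absolute value at most $\Delta$, where $\Delta\ge1$, and let $\Lambda=\log(2nd\Delta)$. In either model of Section 3.1, the output of greedy $k$-means++ can be sampled exactly, using $O((s+kd)\Lambda)$ bits and an expected*
$$O\bigl(\ell\,k^{1-\sigma/8}+k^{5/6}\Lambda\bigr)$$
*rounds.*

Stopping after four times the expected number of rounds gives a worst-case bound with total variation error at most $1/4$. Theorems 1 and 4 therefore concern the same task.

### 4.3 A parallel implementation

Each table entry is a sum over $X$, so one round builds a table: the driver broadcasts the centers and the block, and the machines return partial sums. One round also draws a block. Each machine returns its local cost and $m$ local samples, and for each position the driver picks a machine with probability proportional to its cost. In a stream we use $m$ weighted reservoirs. The stored state consists of one table and $O(k+m)$ points. We do not attempt to minimize local computation.

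## 5. ANALYSIS

Section 5.1 collects the tools for the lower bounds. Sections 5.2, 5.3, and 5.4 prove Theorems 1, 3, and 4, respectively.

### 5.1 From set functions to point sets

In *pointer chasing*, Alice holds $\pi_A:[W]\to[W]$ and Bob holds $\pi_B:[W]\to[W]$. Put $u_0=1$, and let $u_i=\pi_A(u_{i-1})$ for odd $i$ and $u_i=\pi_B(u_{i-1})$ for even $i$. We use the following result of Nisan and Wigderson [19], later strengthened by Yehudayoff [23]. There is a constant $c_0>0$ such that every randomized protocol with at most $L-2$ messages that finds the parity of $u_L$ with probability at least $2/3$ communicates at least $c_0W/L^2-(L\log W)/c_0$ bits.

**LEMMA 5.** *Let $k$ exceed a suitable absolute constant, let $L\le k$, and let $W\ge sk^4$. Suppose that $X=X_A\cup X_B$, where $X_A$ depends only on $\pi_A$ and $X_B$ only on $\pi_B$. If for all $\pi_A,\pi_B$ a fixed function of the output of an $(r,s)$-algorithm on $X$ equals $u_L$ with probability at least $2/3$, then $r\ge(L-2)/2$.*

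PROOF. For a streaming algorithm, the players pass its memory back and forth. For a distributed algorithm, Alice plays the driver and one machine, and Bob plays another. Including a final message with the answer, there are at most $2r+1$ messages of $s$ bits. For large $k$, the assumptions give $c_0W/L^2-(L\log W)/c_0>Ls$. Hence $2r+1\ge L-1$. □

Let $V$ be a set of $N\ge k$ *sites*, and let $g:2^V\to\mathbb Z$. The *best-of-$\ell$ process* for $g$ starts from $S=\emptyset$ and makes $k-1$ steps. Each step draws $\ell$ independent uniform sites from $V\setminus S$ and adds the site $v$ minimizing $g(S\cup\{v\})$, with ties going to the earliest. Adding a function of $|S|$ to $g$ does not change the process.

A *deficit function* of width $q$ has the form
$$g(S)=\sum_{1\le|T|\le q}w_T\,\mathbf 1[T\cap S=\emptyset]$$
with nonnegative integers $w_T$. Its *weight* is $\sum_Tw_T$.

**LEMMA 6.** *Let $2\le\ell\le k\le N$, let $q,w\ge1$, and let $n\ge10^5k^3qNw$. There are distinct nonzero points $x_v\in\{0,1\}^d$ for $v\in V$, with $d=O(q^2\log^2N)$, such that the following holds. For every deficit function $g$ of width $q$ and weight at most $w$, there is an $n$-point multiset $X$ in $\{0,1\}^d$ on which the output of Algorithm 1 is within total variation distance $1/100$ of $\{0\}\cup\{x_v:v\in S\}$, where $S$ is the result of the best-of-$\ell$ process for $g$.*

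*If $g=g_A+g_B$ is a sum of deficit functions, then $X=X_A\cup X_B$, where each part depends only on the corresponding summand.*

PROOF. Choose a prime $p$ between $2q\lceil\log N\rceil$ and $4q\lceil\log N\rceil$. Give the sites distinct polynomials over $\mathbb F_p$ of degree less than $\lceil\log N\rceil$. Let $x_v\in\{0,1\}^{p^2}$ be the indicator of the graph of the polynomial of $v$. Each $x_v$ has $p$ ones, and two of them share fewer than $p/(2q)$ ones.

For $|T|\le q$, let $x_T$ be the coordinatewise OR of the $x_v$ with $v\in T$. If $v\in T$, then $\|x_T-x_v\|^2=\|x_T\|^2-p$. If $v\notin T$, then $\langle x_T,x_v\rangle\le p/2$, so $\|x_T-x_v\|^2\ge\|x_T\|^2$. Writing $\mathcal C_S=\{0\}\cup\{x_v:v\in S\}$, we obtain
$$D^2(x_T,\mathcal C_S)=\|x_T\|^2-p+p\,\mathbf 1[T\cap S=\emptyset]. \tag{5.1}$$

The dataset contains $w_T$ copies of each $x_T$, which we call *light*, and $H=200k^2qw$ further copies of each $x_v$, which we call *heavy*. All remaining points are at the origin. The first center is the origin except with probability $(w+NH)/n\le1/200$. By (5.1),
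$$\phi(\mathcal C_S)=\text{const}+p\,g(S)+pH(N-|S|),$$
so $\phi$ and $g$ rank the sites of $V\setminus S$ identically.

The light points have total cost at most $wqp$, and the heavy points have total cost at least $Hp$. A candidate is thus light with probability at most $1/(200k^2)$. Conditioned on being heavy, it is $x_v$ for a uniform $v\in V\setminus S$. There are at most $k^2$ candidates, so the two processes can be coupled to agree with probability at least $99/100$.

For the last claim, let $X_A$ consist of the light points of $g_A$, padded with copies of the origin to size $w$. Let $X_B$ consist of the light points of $g_B$ and the heavy points, padded to size $n-w$. □

The *degree* of a set function is its degree as a multilinear polynomial in the indicators $\mathbf 1[v\notin S]$. The next lemma removes the sign restriction on the coefficients.

**LEMMA 7.** *If $g:2^V\to\mathbb Z$ has degree at most $q$ and $|g|\le A$ for an integer $A$, then $g$ differs by a function of $|S|$ from a deficit function of width $q$ and weight at most $2^{q+1}AN^q$.*

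PROOF. By Möbius inversion, $g(S)=\sum_{|T|\le q}\alpha_T\mathbf 1[T\cap S=\emptyset]$, where $\alpha_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}g(V\setminus U)$. These are integers with $|\alpha_T|\le2^qA$. Set $w_T=\alpha_T+2^qA$ for each of the at most $N^q$ sets with $1\le|T|\le q$. This adds $2^qA\sum_{j=1}^q\binom{N-|S|}{j}-\alpha_\emptyset$ to $g$. □

We also need to write an arbitrary landscape as a polynomial of low degree.

**LEMMA 8.** *Let $f:\mathbb Z^R\to\mathbb Z$ satisfy $|f|\le A$, and let $B\ge1$ be an integer. There is a polynomial $P$ of degree at most $2B$, integer-valued on $\mathbb Z^R$, that agrees with $f$ whenever $\|y\|_1\le B$. For $N\ge1$ and $\|y\|_\infty\le N$, it satisfies $|P(y)|\le A\,(2(R+1)N)^{2B}$.*

PROOF. List the integers as $t_0,t_1,t_2,\ldots=0,1,-1,2,-2,\ldots$, so that every initial segment consists of consecutive integers. For a scalar $y$, put $\theta_j(y)=(y-t_0)\cdots(y-t_{j-1})/j!$. At an integer $y$ this is an integer, and it vanishes if $j>2|y|$. If $|y|\le N$, then $|y-t_i|\le N(i+1)$, so $|\theta_j(y)|\le N^j$.

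Newton's interpolation formula, applied in each coordinate, gives
$$f(y)=\sum_{\alpha\in\mathbb N^R}f_\alpha\prod_i\theta_{\alpha_i}(y_i)\qquad(y\in\mathbb Z^R).$$
Here $f_\alpha$ is a finite difference of $f$ of order $|\alpha|$, hence an integer of absolute value at most $2^{|\alpha|}A$. Only terms with $|\alpha|\le2\|y\|_1$ can be nonzero. Let $P$ be the sum of the terms with $|\alpha|\le2B$, of which there are at most $(R+1)^{2B}$. □

### 5.2 Following a long valley

**Parameters.** Set
$$b=4\Bigl\lfloor\frac{\log_kn}{240}\Bigr\rfloor,\qquad \rho=b/4,\qquad W=s^5 .$$
If $b=0$, then $\sigma\ge1/\log_kn>1/240$, and Theorem 1 is trivial for $c_2\ge240$. So assume $b\ge4$, which gives $b\ge(\log_kn)/120$. Let $Q$ be the least prime that is at least $\max\{10^4,\,b,\,s^{28/b}\}$, and put
$$R=bQ,\qquad a=\frac1{256R^3},\qquad L=\Bigl\lfloor\frac{ak}{13b}\Bigr\rfloor .$$
Since $s^{1/b}\le k^{120\sigma}$,
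$$L+1\ \ge\ \frac{k}{3328\,b^4Q^3}=\Omega\Bigl(\frac{k^{1-O(\sigma)}}{(\log_kn)^7}\Bigr). \tag{5.2}$$
It suffices to prove $r\ge(L-2)/2$. By decreasing $c_1$, we may assume that $L\ge8$ and that $k$ is large enough for Lemma 5. In particular, $ak\ge104b$ and $k\ge10^4bR^3$.

**Labels.** A *label* is a pair $(t,u)$ with *level* $t\in\{0,\dots,k+2\}$ and *value* $u\in[W]$. There are at most $s^7\le Q^{b/4}$ labels, so we can give them distinct polynomials over $\mathbb F_Q$ of degree less than $b/4$. Evaluate these at $b$ fixed field elements, and let $E(\lambda)\in\{0,1\}^R$ be the indicator of the resulting graph for the label $\lambda$. Each $E(\lambda)$ has $b$ ones, and two of them share fewer than $b/4$ ones.

Every label $(t,u)$ with $t\le k+1$ has one outgoing *segment*, which we also say has level $t$. It leads to
$$\begin{cases}(t+1,\pi_A(u))&\text{if }t<2L\text{ and }t\equiv0\pmod4\quad\text{(Alice's segments)},\\ (t+1,\pi_B(u))&\text{if }t<2L\text{ and }t\equiv2\pmod4\quad\text{(Bob's segments)},\\ (t+1,u)&\text{otherwise}\quad\text{(public segments)}.\end{cases}$$
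The segments form a forest in which each tree has one label of level $k+2$. Call the tree containing $(0,u_0)$ the *true tree*. All its labels of level at least $2L$ have value $u_L$.

**Stations.** We draw the segment from $\lambda=(t,u)$ to $\lambda'$ as a path of $2b$ unit steps in $\mathbb Z^R$. It starts at $E(\lambda)$, adds the ones of $E(\lambda')$ in coordinate order, and then subtracts the ones of $E(\lambda)$ in coordinate order. For $0\le j\le2b$, the $j$th point of the path is a *station* $\xi$, with
$$\mathrm{rem}(\xi)=2b(k+2-t)-j.$$
Each station remembers its segment, so different stations may occupy the same position. Every station with $\mathrm{rem}>0$ has a station one unit step away whose $\mathrm{rem}$ is smaller by one. All distances in $\mathbb Z^R$ below are $\ell_1$ distances.

**LEMMA 9.** *If two stations are at distance less than $2\rho$, their segments share a label.*

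PROOF. The first station is at least $1$ on the whole support of $E(\lambda)$ for one of the two labels $\lambda$ of its segment. The second vanishes outside the supports of its own two labels. If neither of these is $\lambda$, it vanishes on at least $b/2=2\rho$ coordinates in the support of $E(\lambda)$. □

**The landscape.** Let $K=2b(k+2)+1$, which exceeds every value of $\mathrm{rem}$. For a set $\Gamma$ of stations, define
$$F_\Gamma(y)=\min\Bigl\{K\rho,\ \min_{\xi\in\Gamma}\bigl(K\|y-\xi\|_1+\mathrm{rem}(\xi)\bigr)\Bigr\}.$$
Let $\Gamma_A,\Gamma_B,\Gamma_0$ be the stations on Alice's, Bob's, and the public segments, and let $F=F_{\Gamma_0\cup\Gamma_A\cup\Gamma_B}$.

Stations at distance at least $\rho$ from $y$ do not affect $F_\Gamma(y)$. Alice's segments share no label with Bob's. By Lemma 9, each $y$ is therefore at distance at least $\rho$ from all of $\Gamma_A$ or from all of $\Gamma_B$. In either case,
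$$F=F_A+F_B,\qquad\text{where }F_A=F_{\Gamma_0\cup\Gamma_A},\quad F_B=F_{\Gamma_0\cup\Gamma_B}-F_{\Gamma_0}. \tag{5.3}$$
Alice knows $F_A$ and Bob knows $F_B$. Both are bounded in absolute value by $K\rho\le k^2$.

**The sites.** There are $N=128k\ell R^3\le k^3$ sites. For each of the $2R$ signed unit vectors, $2k$ sites carry that vector as their *move*. The other sites are *idle* and have move $0$. Let $y_0=E(0,u_0)$, and let $y(S)$ be $y_0$ plus the sum of the moves of the sites in $S$.

Apply Lemma 8 with $B=4b$ to $F_A(y_0+\cdot)$ and $F_B(y_0+\cdot)$, obtaining $P_A$ and $P_B$. Define
$$g_A(S)=P_A(y(S)-y_0),\qquad g_B(S)=P_B(y(S)-y_0),\qquad g=g_A+g_B .$$
Let $e(y)$ be the distance from $y$ to the nearest station. Stations have norm at most $2b$, so $e(y)\le\rho$ implies $\|y-y_0\|_1\le4b$. Hence
$$g(S)=F(y(S))\quad\text{whenever }e(y(S))\le\rho. \tag{5.4}$$

The next lemma is the key step of the analysis.

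**LEMMA 10.** *With probability at least $0.97$, the best-of-$\ell$ process for $g$ ends at a position $y(S)$ at distance less than $\rho$ from a station whose segment lies in the true tree and has level at least $2L$.*

PROOF. Call a step *forced* if none of its candidates is idle. A candidate is non-idle with probability at most $4kR/(N-k)\le1/(16\ell R^2)$. Since $\ell\ge2$, conditioned on any history,
$$\Pr[\text{the step is forced}]\le a/R. \tag{5.5}$$
Each nonzero move always has at least $k$ unchosen sites. So for any given nonzero move,
$$\Pr[\text{one candidate has this move and the rest are idle}]\ \ge\ \ell\cdot\frac kN\cdot\frac12=a. \tag{5.6}$$

Stop the process if $e$ reaches $\rho$. Until then, (5.4) applies to the current position and all its neighbors, so candidates are compared by $F$. When $e(y)<\rho$, we have
$$F(y)=K\,e(y)+\mathrm{rem}(\xi(y)),$$
where $\xi(y)$ is a nearest station with the smallest $\mathrm{rem}$. Thus $F$ orders positions first by $e$ and then by $\mathrm{rem}$. A step that is not forced never increases $F$, because an idle site is available.

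*The process stays near the stations.* The value $e$ starts at $0$ and changes by at most one per step. It increases only in forced steps. When $e>0$, some move decreases it, and by (5.6) this move is taken with probability at least $a$. For $0<e<\rho$, the expected change in $R^{e}$ is therefore at most
$$R^{e}\Bigl(\frac aR(R-1)-a\bigl(1-\tfrac1R\bigr)\Bigr)=0 .$$
For $e=0$, it is at most $a$. The final expectation of $R^e$ is thus at most $1+ak\le k$, and the process is stopped with probability at most $kR^{-\rho}\le ks^{-7}\le1/100$.

*It stays in the true tree.* Suppose the process is not stopped. The stations $\xi(y)$ of consecutive positions are at distance at most $2(\rho-1)+1$, so their segments share a label by Lemma 9. The same holds for $\xi(y_0)$ and the segment leaving $(0,u_0)$. Consequently all these stations lie in the true tree, and $\mathrm{rem}(\xi(y))$ changes by at most $4b$ per step. Their segments have level at most $k$, so $\mathrm{rem}(\xi(y))$ is always positive.

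*It makes progress.* Let $I$ count the steps that strictly decrease $F$, and let $J$ count the forced steps. Before stopping, a decreasing move always exists: towards a nearest station if $e>0$, and to the next station if $e=0$. By (5.6), comparison with a $\mathrm{Binomial}(k-1,a)$ variable, and the Chernoff bound, the probability that the process is not stopped and $I<ak/2$ is at most $1/100$. By (5.5) and Markov's inequality, $J>ak/(100b)$ has probability at most $100/Q\le1/100$.

Assume that none of these three failures occurs. At most $J$ steps decrease $e$, since at most $J$ increase it. So at least $I-J$ steps decrease $\mathrm{rem}$. A step that increases $\mathrm{rem}$ is forced or decreases $e$, and there are at most $2J$ such steps. The net decrease in $\mathrm{rem}$ is at least
$$I-J-8bJ\ \ge\ 0.41\,ak\ >\ 4bL .$$
The final station therefore has $\mathrm{rem}<2b(k+2-2L)$, so its segment has level at least $2L$. □

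We can now prove the main result.

PROOF OF THEOREM 1. The functions $g_A$ and $g_B$ are integer-valued and have degree at most $q=8b$. By Lemma 8, each is bounded in absolute value by $k^2(2(R+1)N)^{8b}\le k^{32b+2}$. Using Lemma 7, each player separately converts his or her function into a deficit function. This leaves the process unchanged. The total weight is at most $2^{8b+2}k^{56b+2}\le w:=k^{58b}$, and
$$10^5k^3qNw\le k^{60b}\le n .$$
Lemma 6 now gives a dataset $X_A\cup X_B$ of $n$ binary points in dimension $O(b^2\log^2k)=O(\log^2n)$.

The output centers determine $S$ and hence $y=y(S)$. Suppose the conclusion of Lemma 10 holds. Then for one label $\lambda$ of the final segment, $y$ is nonzero on more than $3b/4$ coordinates of the support of $E(\lambda)$. For any label outside that segment, the corresponding count is less than $b/4+b/4+\rho=3b/4$. Both labels of the segment have value $u_L$. So $u_L$ is the value of any label whose count exceeds $3b/4$, and this rule uses neither $\pi_A$ nor $\pi_B$.

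An algorithm that reproduces greedy $k$-means++ thus reveals $u_L$ with probability at least $0.97-0.01-0.25>2/3$. Since $W=s^5\ge sk^4$, Lemma 5 gives $r\ge(L-2)/2$. The theorem follows from (5.2). □

### 5.3 Evaluating a circuit

Consider a circuit with gates $1,\dots,G$. Gate $i$ has inputs $\mathrm{In}(i)\subseteq\{1,\dots,i-1\}$ and an arbitrary truth table $f_i:\{0,1\}^{\mathrm{In}(i)}\to\{0,1\}$. Gates without inputs are constants. Let $\beta_i$ be the value of gate $i$, and let $Z=\sum_i2^{|\mathrm{In}(i)|}$.

**LEMMA 11.** *Let $k\ge10^7G^4$, $2\le\ell\le k$, and $n\ge k^{11}Z$. There is an $n$-point binary dataset of dimension $O(k^2\log^2k)$ on which the output of Algorithm 1 reveals all gate values with probability at least $0.97$. If the wiring is public and each truth table is known to Alice or to Bob, then the dataset splits into two parts, each known to one player.*

PROOF. Use $N=3k$ sites. For each gate $i$ and bit $\beta$, let $300G$ sites carry the *literal* $(i,\beta)$. The other sites are idle. For each row $\omega\in\{0,1\}^{\mathrm{In}(i)}$, let $T_{i,\omega}$ consist of all sites that carry $(i,f_i(\omega))$, or carry $(j,1-\omega_j)$ for some $j\in\mathrm{In}(i)$. Let $\nu_i$ be the number of sites of gate $i$ in $S$, with $\nu_0=1$, and put
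$$\kappa_i=\sum_{j:\ i\in\mathrm{In}(j)}2^{|\mathrm{In}(j)\cap\{i+1,\dots,G\}|}\ \le Z .$$
Define $g=g_1+g_2$, where
$$g_1=2\sum_{i,\omega}\mathbf 1[T_{i,\omega}\cap S=\emptyset],\qquad g_2=\sum_{i=1}^G(2\kappa_i+1)\nu_i+2Z\sum_{i=1}^G\nu_i(\nu_i-\nu_{i-1}).$$

Say that $S$ is in *state $i$*, for $1\le i\le G+1$, if its non-idle sites are exactly one site with literal $(j,\beta_j)$ for each $j<i$. Consider adding a site in state $i$.

- An idle site leaves $g$ unchanged.
- A site of a gate $j\ne i$ raises $\sum_h\nu_h(\nu_h-\nu_{h-1})$ from $0$ to at least $1$. So $g_2$ increases by more than $2Z$. Since $g_1$ decreases by at most $2Z$, the function $g$ increases.
- A site with literal $(i,\beta)$ increases $g_2$ by $2\kappa_i+1$. Among the sets disjoint from $S$, it meets exactly $\kappa_i$ that belong to later gates: the rows with $\omega_i=1-\beta$ that agree with the values of the gates before $i$. It meets one such set of gate $i$ if $\beta=\beta_i$, and none otherwise. So $g$ changes by $-1$ if $\beta=\beta_i$, and by $+1$ otherwise.

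Hence a step with an idle candidate advances the state if it draws a site with literal $(i,\beta_i)$, and keeps the state otherwise. The probability that some step has no idle candidate is at most $k\,(600G^2/(2k))^2\le1/100$. Each step draws the required literal with probability at least $100G/k$. The expected time until state $G+1$, or until a step with no idle candidate, is thus at most $k/100$. By Markov's inequality, the process ends in state $G+1$ with probability at least $0.98$.

The function $g_1$ is a deficit function of weight $2Z$, and it is a sum of terms that each depend on one truth table. The function $g_2$ depends only on the wiring, has degree $2$, and satisfies $|g_2|\le5ZN^2$. Apply Lemma 7 to $g_2$, and then Lemma 6 with $q=N$ and $w=42ZN^4$. The size requirement holds because $10^5k^3N^2w\le k^{11}Z$. □

PROOF OF THEOREM 3. (a) Evaluating circuits of fan-in at most two is P-complete [16]. For such circuits $Z\le4G$. With $k=10^7G^4$ and $n=k^{11}Z$, the dataset of Lemma 11 has polynomial size. It is defined by explicit arithmetic on polynomially bounded integers and can be written down in NC. The assumed algorithm yields all gate values with probability at least $0.72$, and these can be checked in parallel. So circuit evaluation is in RNC.

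(b) Let $W$ be the largest power of two not exceeding $n/k^{12}$, so that $W\ge sk^4$. Let $L=\lfloor(k/10^7)^{1/4}/\log n\rfloor$. We may assume that $L\ge8$ and that $k$ is large. Use one gate for each bit of each of $u_1,\dots,u_L$. The gates of $u_1$ are constants known to Alice. Every later gate reads the bits of the previous pointer, and its table is known to one player. Then $G=L\log W\le(k/10^7)^{1/4}$ and $Z\le kW\le n/k^{11}$. Lemmas 11 and 5 give $r\ge(L-2)/2$. □

### 5.4 Counting bursts

Let $\mu$ be a distribution on $X$, and let $\mathcal B$ be a family of at most $n^2$ subsets of $X$. Draw $n^2$ blocks, each consisting of $m$ independent samples from $\mu$. A *chain* is a sequence $(B_1,T_1),(B_2,T_2),\dots$ such that:

- $B_i\in\mathcal B$, and $T_i$ is a set of $q$ sample positions within a single block;
- the samples in $T_i$ lie in $B_i$, and lie in no $B_j$ with $j>i$.

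The second condition implies that the $T_i$ are pairwise disjoint.

**LEMMA 12.** *Let $h=\lceil m\,n^{5/q}\rceil$. The expected length of the longest chain is at most $3h+1$.*

PROOF. Fix a list $G_1,G_2,\dots$ of fewer than $h$ members of $\mathcal B$. There are at most $n^{2h}$ such lists. For $B\in\mathcal B$, let $B^*=B\setminus(G_1\cup\dots\cup G_i)$ for the least $i\ge0$ at which this set has measure at most $1/h$. Put $B^*=\emptyset$ if there is no such $i$.

For $j\ge1$, consider the event that there are $2h+j$ disjoint $q$-sets of positions, each within one block and each with all its samples in some $B^*$. For each $q$-set, choose its block, its positions, and $B$. By independence, the event has probability at most
$$\bigl(n^2\cdot m^q\cdot n^2\cdot h^{-q}\bigr)^{2h+j}\le n^{-2h-j}.$$
So it occurs for some list with probability at most $n^{-j}$.

Now take a chain of length $3h+j$ and scan it backwards, building a list. Append $B_i$ if its part outside the union of the sets already listed has measure more than $1/h$. These parts are disjoint, so fewer than $h$ sets are appended. If $B_i$ is not appended, the samples of $T_i$ avoid all sets listed so far, because those come later in the chain. These samples therefore lie in $B_i^*$, and the event above occurs for the final list.

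Thus a chain of length $3h+j$ exists with probability at most $n^{-j}$. Summing over $j\ge1$ proves the lemma. □

PROOF OF THEOREM 4. If $k^{\sigma/8}<2$, run Algorithm 1 directly in $O(k)$ rounds. Otherwise run Algorithm 2 with
$$m=\lfloor k^{\sigma/8}\rfloor,\qquad q=\lfloor\log s/\log m\rfloor .$$
Since $m^q\le s$ and $m\le k$, the memory bound follows from Section 4.3.

*Exactness.* By (4.1) and the rule for rebuilding, every cost obtained from a table is exact. The choice of centers therefore does not depend on proposals that have not yet been examined. Given the proposals examined so far, the next one equals $x$ and becomes a candidate with probability $D^2(x,\mathcal C)/\phi(\mathcal C_0)$. Hence the candidates for each center are independent samples from the $D^2$ distribution of $\mathcal C$, as in Algorithm 1.

*Phases and blocks.* The cost is an integer, is at most $4nd\Delta^2$, and halves in every phase except possibly the last. So there are $O(\Lambda)$ phases. Each examined proposal becomes a candidate with probability $\phi(\mathcal C)/\phi(\mathcal C_0)>1/2$, so at most $2k\ell$ proposals are examined in expectation. Only the last block of a phase can be left unfinished. The expected number of blocks is thus $O(k\ell/m+\Lambda)$. Apart from bursts, each block uses at most three rounds: one to draw it, one to build its table, and one if a center from an earlier block is added.

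*Bursts.* Let $\mathcal B$ consist of the balls $\{z\in X:\|z-x\|<\|x'-x\|\}$ for $x,x'\in X$. At a burst, $M(T)>0$ for a set $T$ of $q$ newly added centers from the current block. So for some $x$, they all lie in the ball $\{z\in X:\|z-x\|<D(x,\mathcal C)\}\in\mathcal B$, where $\mathcal C$ is the set of centers for which the table was built. This ball contains no point of $\mathcal C$. The table is rebuilt after each burst, so $\mathcal C$ includes the centers involved in all earlier bursts.

Divide the blocks of each phase into consecutive groups of $n^2$, imagining all the proposals of a group to be drawn when it begins. The bursts within a group form a chain. By Lemma 12, their expected number is at most $3h+1$, conditioned on everything before the group. The expected number of groups is $O(\Lambda+k\ell/n^2)=O(\Lambda)$. So bursts use $O(h\Lambda)$ rounds in expectation.

Finally, $\log s/\log m\ge8$, so $q\ge\frac89\log s/\log m$. It follows that
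$$m\,n^{5/q}\le m^{1+45/(8\sigma)}\le k^{1/8+45/64}\le k^{5/6}.$$
The expected total is $O(\ell k^{1-\sigma/8}+k^{5/6}\Lambda)$ rounds. □

## 6. CONCLUSIONS

With one candidate per step, $k$-means++ can be reproduced in logarithmically many passes with small memory. We showed that with two candidates nearly $k$ passes are necessary, and that for polylogarithmic $\ell$ the saving obtainable from memory $n^\sigma$ is $k^{\Theta(\sigma)}$, up to polylogarithmic factors. A system that needs few rounds and little communication on every input must therefore depart from the greedy initialization.

We have not optimized the constant $c_2$ in Theorem 1, and it is far from the $1/8$ in Theorem 4. The exact exponent remains open, as does the number of passes needed with nearly linear memory.
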